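# The Primal-Dual Method of Multipliers Without Local Convexity: Hadamard Networks and a Sharp Complexity Exponent

Claude

*Autonomous unpublished manuscript*

*Abstract*—Existing guarantees for the primal-dual method of multipliers (PDMM) assume that the cost at every node is convex. In this paper we ask on which networks it is enough for the sum of the costs to be strongly convex. We prove that PDMM can be tuned to solve every smooth consensus problem of this kind if and only if a quantum walk on the weighted network transfers states between all pairs of nodes. Such a network exists on $N$ nodes exactly when a Hadamard matrix of order $N$ exists. For $N\ge 8$ we also determine the best achievable worst-case complexity. It is $\Theta(\kappa^{r})$ iterations per digit of accuracy, where $\kappa$ is the condition number and $r$ is the least binary rank of a Hadamard matrix of order $N$. Thus $8$, $12$ and $16$ nodes require $\kappa^3$, $\kappa^{10}$ and $\kappa^4$ iterations respectively.

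## I. INTRODUCTION

Many tasks in distributed signal processing amount to minimising a sum of costs, each known to one node of a network. The sum is often better behaved than its terms, as negative curvature at one node may be outweighed by the data held elsewhere. A centralised solver is indifferent to how curvature is shared among the terms, but a distributed solver need not be.

Several families of algorithms are well understood in this respect. The decentralised alternating direction method of multipliers (ADMM) converges geometrically for strongly convex local costs [3], [4]. Related primal-dual schemes reach stationary points of smooth nonconvex problems [5], and converge geometrically on every connected graph when the sum satisfies a Polyak-Łojasiewicz inequality [6]. The gap between local and global conditioning remains an active subject [7]. Peaceman-Rachford splitting has also been analysed for nonconvex problems, provided that one of its two summands is smooth and strongly convex [8].

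The primal-dual method of multipliers (PDMM) was introduced in [2]. Sherson, Heusdens and Kleijn [1] identified it as Peaceman-Rachford splitting of a lifted dual problem, and hence as ADMM without operator averaging. For smooth and strongly convex local costs, they bounded its rate using the smallest nonzero principal angle between two subspaces, $\mathrm{ran}(C)$ and $\mathrm{ran}(PC)$. Later work covers random updates [9], and inequality constraints with uniformly convex costs [10]. Every convergence result for PDMM that we know of requires each local cost to be convex, and [8] does not apply to the lifted splitting.

The purpose of this paper is to decide when PDMM needs only the *sum* to be strongly convex, and at what price. The answer involves all of the principal angles of [1]. Firstly, we show that for large step sizes PDMM descends along the average of the objective over the rotations generated by these angles (Theorem V.1). Secondly, we characterise the networks on which global strong convexity suffices (Theorem V.2). On every other network a single problem defeats all step sizes. Thirdly, we prove matching upper and lower complexity bounds (Corollary VI.3).

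Several ingredients are borrowed. The rotation is Szegedy's quantum walk [11], for which state transfer is studied in [12]. For continuous-time walks, Cameron et al. [13] proved that transfer between all pairs forces simple eigenvalues and flat eigenvectors, and they built examples from Hadamard matrices. Theorem V.1 adapts the method of averaging [14], and its quadratic case parallels the criterion of [15] for waves with indefinite damping. Fitting a cost to a prescribed orbit is a known source of counterexamples [16].

Sec. II and III collect notation and two results from number theory. Sec. IV writes PDMM as a perturbed rotation. Sec. V characterises convergence and Sec. VI determines the optimal exponent. Examples follow in Sec. VII and conclusions in Sec. VIII.

## II. NOMENCLATURE

We write $\mathrm i$ for the imaginary unit, $\mathbb T$ for the complex unit circle, $e_j$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. Norms are Euclidean or the induced operator norms. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ when taking gradients. Matrices indexed by nodes or edges act on vector-valued variables componentwise. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the weighted network, but not on the costs, their dimension or the step size.

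## III. BACKGROUND

**Definition III.1.** *A Hadamard matrix is a matrix $H\in\{\pm1\}^{N\times N}$ with $HH^T=NI$. We index rows by $j=1,\dots,N$ and columns by $l=0,\dots,N-1$, and normalise the first row and column to be all ones. The binary rank of $H$ is the rank over $\mathbb F_2$ of the matrix with entries $(1-H_{jl})/2$.*

The order of a Hadamard matrix is $1$, $2$ or a multiple of $4$.

**Definition III.2.** *A vector $\alpha\in\mathbb R^n$ is badly approximable if there is $c>0$ such that $\max_s\mathrm{dist}(q\alpha_s,\mathbb Z)\ge cq^{-1/n}$ for all integers $q\ge1$.*

**Theorem III.3** (Beresnevich [17, Theorem 1]). *Let $1\le m\le n$. If the image of an analytic map from an open ball of $\mathbb R^m$ to $\mathbb R^n$ lies in no affine hyperplane, then it contains a badly approximable vector.*

**Theorem III.4** (Brown and Steinerberger [18, Theorem 5]). *Let $n\geq2$ and let $\alpha\in\mathbb R^n$ be badly approximable. There is $c_\alpha$ such that, for all $t\ge1$ and all $1$-Lipschitz $\psi:(\mathbb R/\mathbb Z)^n\to\mathbb R$,*
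$$\Big|\sum_{k=1}^{t}\psi(k\alpha)-t\int\psi\Big|\le c_\alpha t^{1-1/n}.$$

The latter is stated in [18] for the Wasserstein distance $W_2$, which dominates the integration error for $1$-Lipschitz functions.

## IV. PDMM AS A PERTURBED ROTATION

### A. Node Based Consensus with Nonconvex Costs

A *network* is a connected loopless graph on $N\ge2$ nodes with positive edge weights $w_{ij}=w_{ji}$. Let $W$ be its weighted adjacency matrix, $d_i=\sum_jw_{ij}$ and $D=\mathrm{diag}(d_i)$. We consider
$$\min_x\ f(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad A_{i|j}x_i+A_{j|i}x_j=0\ \text{ on every edge},$$
where $x_i\in\mathbb R^M$ and $A_{i|j}=-A_{j|i}=\sqrt{w_{ij}}\,I$ for $i<j$. The weights change the algorithm but not the problem. In the notation of [1], let $(Cx)_{i|j}=A_{i|j}x_i$, and let $P$ exchange the entries $i|j$ and $j|i$. Then
$$C^TC=D,\qquad C^TPC=-W,$$
and PDMM with step size $\rho>0$ is
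$$\begin{aligned}x^{(k+1)}&=\arg\min_x\Big(f(x)-\langle C^Tz^{(k)},x\rangle+\frac\rho2\|Cx\|^2\Big),\\ z^{(k+1)}&=P\big(z^{(k)}-2\rho Cx^{(k+1)}\big).\end{aligned}\tag{1}$$

Let $\mathcal F(\mu,\beta)$ be the class of problems, of any dimension $M$, in which every $\nabla f_i$ is $\beta$-Lipschitz and $F=\frac1N\sum_if_i$ is $\mu$-strongly convex. No $f_i$ is assumed convex. We put $\kappa=\beta/\mu$ and denote the solution by $x^*$. A step size is *admissible* if $\rho\, d_{\min}>\beta$, which makes the primal update strongly convex throughout the class.

The gradients $\nabla f_i(x_i^*)$ sum to zero, so $\nabla f(x^*)=(D-W)y$ for some $y$. Substitution shows that $z^*=(I+P)Cy+\rho Cx^*$ is a fixed point of (1) with primal value $x^*$. The differences $(x^{(k)}-x^*,z^{(k)}-z^*)$ obey (1) for the costs $f_i(x_i^*+\cdot)-f_i(x_i^*)-\langle\nabla f_i(x_i^*),\cdot\rangle$. We may therefore assume that
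$$x^*=0,\qquad z^*=0,\qquad f_i(0)=0,\qquad\nabla f_i(0)=0.$$

### B. From the PDMM Operator to a Rotation

Define $B=D^{-1}C^T$, so that $CB$ is the orthogonal projector onto $\mathrm{ran}(C)$. Put
$$Q=P(I-2CB),\qquad \mathcal H=\mathrm{ran}(C)+\mathrm{ran}(PC),\qquad h(u)=f(Bu).$$
The matrix $Q$ is orthogonal and preserves $\mathcal H$. The gradient of $h$ is Lipschitz with constant $L=\beta/d_{\min}$.

**Lemma IV.1.** *Let $u^{(k)}$ be the projection of $z^{(k)}/\rho$ onto $\mathcal H$. Then $x^{(k+1)}=Bv^{(k)}$, where*
$$v^{(k)}=u^{(k)}-\tfrac1\rho\nabla h(v^{(k)}),\qquad u^{(k+1)}=Q\big(2v^{(k)}-u^{(k)}\big).\tag{2}$$

*Proof.* Write $u=u^{(k)}$ and $x=x^{(k+1)}$. Since $B$ vanishes on $\mathcal H^\perp$ and $BB^T=D^{-1}$, stationarity in (1) reads $x=Bv$ with $v=u-\rho^{-1}B^T\nabla f(x)$. Using $QB^T=-PB^T$, we obtain
$$u^{(k+1)}=P(u-2Cx)=Qu+\tfrac2\rho PB^T\nabla f(x)=Q(2v-u).\qquad\square$$

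Choose real vectors $\phi_0,\dots,\phi_{N-1}$ with
$$W\phi_l=\cos(\theta_l)D\phi_l,\qquad\phi_l^TD\phi_{l'}=\delta_{ll'}.$$
Here $\phi_0$ is constant, $\theta_0=0$, and $\theta_l\in(0,\pi]$ for $l\ge1$. The vectors $c_l=C\phi_l$ are orthonormal and $\langle c_l,Pc_{l'}\rangle=-\cos(\theta_l)\delta_{ll'}$. The principal angles between $\mathrm{ran}(C)$ and $\mathrm{ran}(PC)$ are thus $\min(\theta_l,\pi-\theta_l)$.

For $M=1$, the space $\mathcal H$ is the orthogonal sum of the spaces $\mathrm{span}\{c_l,Pc_l\}$. These are planes, except that they are lines when $\theta_l\in\{0,\pi\}$. The identities $Qc_l=-Pc_l$ and $QPc_l=c_l+2\cos(\theta_l)Pc_l$ show that $Q$ rotates the $l$th space through $\theta_l$, as in [11]. For general $M$ we therefore have isometric coordinates $u=(a_l)_l$, with $a_l\in\mathbb C^M$ and $a_l$ real when $\theta_l\in\{0,\pi\}$, in which
$$(Qu)_l=e^{\mathrm i\theta_l}a_l,\qquad (Bu)_j=\sum_l\phi_l(j)\,\mathrm{Re}\,a_l.\tag{3}$$
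Let $\mathcal G$ be the closure of $\{Q^t:t\ge0\}$ on $\mathcal H$. By (3) it is a compact subgroup of $\mathbb T^N$ acting by coordinatewise multiplication. We denote its Haar probability measure by $dg$.

### C. On the Link with Quantum Walks and Hadamard Matrices

For $M=1$, the vector $b_j=B^Te_j$ is supported on the edges of node $j$ and has coordinates $(\phi_l(j))_l$.

**Definition IV.2.** *A network has universal state transfer if $b_j\in\mathcal Gb_1$ for every node $j$.*

In the language of [12], the walk $Q$ then has pretty good state transfer between all pairs of nodes. The next lemma is the discrete-time form of [13, Theorems 7 and 8].

**Lemma IV.3.** *Under universal state transfer, all $d_j$ equal a common value $d$ and the $\theta_l$ are distinct. Moreover, after a choice of signs, $H_{jl}=\sqrt{Nd}\,\phi_l(j)$ is a Hadamard matrix whose rows belong to $\mathcal G$.*

*Proof.* If $gb_1=b_j$ then $g_l\phi_l(1)=\phi_l(j)$, so $|\phi_l(j)|$ does not depend on $j$. Neither does $1/d_j=\sum_l\phi_l(j)^2$, and hence $|\phi_l(j)|=(Nd)^{-1/2}$. Choose the signs so that $\phi_l(1)>0$. Then $H$ is Hadamard and $g$ is its $j$th row. Finally, Definition IV.2 does not depend on the eigenbasis, and a repeated eigenvalue would allow a basis vector that vanishes at node $1$. $\square$

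### D. Undamped Trajectories

All of our nonconvergent trajectories come from the following lemma, in which the eigenvectors may be scaled arbitrarily.

**Lemma IV.4.** *There are $s_0>0$ and smooth functions $\omega_l$ on $[-s_0,s_0]$, $l\geq1$, with $\omega_l(0)=\theta_l$ and $\omega_l'\le-\frac12$, having the following property. Let $S\subseteq\{1,\dots,N-1\}$, let $|s_l|\le s_0$, and put*
$$\xi_j(k)=\big(\phi_l(j)\,e^{\mathrm ik\omega_l(s_l)}\big)_{l\in S}\in\mathbb C^S.$$
*Suppose that for all $j$ and $k$,*
$$\nabla f_j(\xi_j(k))=\mathrm i\rho d_j\,\big(s_l\,\xi_{j,l}(k)\big)_{l\in S}.\tag{4}$$
*Then, for some $z^{(0)}$, the sequence $x^{(k+1)}=\xi(k)$ satisfies the auxiliary update in (1) and the stationarity condition of the primal update.*

*Proof.* We treat each $l\in S$ separately and drop the index. Put $c=C\phi$. It suffices to find a complex vector $v$ with
$$C^T(v-c)=\mathrm isD\phi,\qquad P(v-2c)=e^{\mathrm i\omega}v,\tag{5}$$
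since we may then take $z^{(k)}=\rho e^{\mathrm ik\omega}v$.

If $\theta<\pi$, define $\omega(s)$ near $\theta$ by $\cos\omega-\cos\theta=s\sin\omega$. The implicit function theorem applies and gives $\omega'(0)=-1$. Take
$$v=\frac{\mathrm i}{\sin\omega}\big(e^{-\mathrm i\omega}c+Pc\big),\qquad\text{so that}\qquad v-2c=\frac{\mathrm i}{\sin\omega}\big(e^{\mathrm i\omega}c+Pc\big).$$
Both identities in (5) follow, using $C^Tc=D\phi$ and $C^TPc=-\cos(\theta)D\phi$.

If $\theta=\pi$ then $Pc=c$, and (5) holds with $v=(1+\mathrm is)c$ and $\omega(s)=\pi-2\arctan s$. In both cases $\omega'\le-\frac12$ near $s=0$. $\square$

## V. GENERAL CONVERGENCE RESULTS

### A. The Function that PDMM Minimises

When $\rho$ is large, (2) alternates a small gradient step with a rotation. This suggests considering
$$\bar h(u)=\int_{\mathcal G}h(gu)\,dg .$$
This function is $\mathcal G$-invariant and has an $L$-Lipschitz gradient, with $\bar h(0)=0$ and $\nabla\bar h(0)=0$. To measure how quickly the rotation averages, put
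$$\Delta(T)=\sup\Big\{\Big|\sum_{k<t}\psi(Q^k)-t\int_{\mathcal G}\psi\,dg\Big|\ :\ t\le T,\ \ \psi:\mathcal G\to\mathbb R\text{ is $1$-Lipschitz}\Big\}.$$
By Weyl's equidistribution theorem and the Arzelà-Ascoli theorem, $\Delta(T)=o(T)$.

**Theorem V.1.** *Suppose that $\|\nabla\bar h(u)\|\ge\nu\|u\|$ on $\mathcal H$ for some $\nu>0$. Let the integer $T\geq1$ and the step size satisfy*
$$\Delta(T)\le\frac{\nu T}{16L},\qquad\rho\ge16LT.$$
*Then, for every $k$,*
$$\bar h(u^{(k+T)})\le\bar h(u^{(k)})-\frac T\rho\|\nabla\bar h(u^{(k)})\|^2.\tag{6}$$
*If $\bar h$ is $\nu$-strongly convex, then*
$$\|x^{(k+1)}-x^*\|^2\le\frac{6L}{\nu d_{\min}}\,e^{-2\nu k/\rho}\,\|u^{(0)}\|^2.\tag{7}$$

*Proof.* It suffices to prove (6) for $k=0$. Put $\eta=2/\rho$, so that $\eta LT\le\frac18$. With $y_t=Q^{-t}u^{(t)}$ and $V_g(y)=g^{-1}\nabla h(gy)$, the iteration (2) becomes
$$y_{t+1}=y_t-\eta\,V_{Q^t}\Big(\frac{y_t+y_{t+1}}2\Big).$$
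The map $V_g(y)$ is $L$-Lipschitz in $y$ and $2L\|y\|$-Lipschitz in $g$, and its mean over $\mathcal G$ is $\nabla\bar h(y)$.

Let $p=\nabla\bar h(y_0)$ and $R=\max_{t\le T}\|y_t-y_0\|$. We sum the recursion, replace each midpoint by $y_0$, and apply the definition of $\Delta$ to $\langle e,V_g(y_0)\rangle$ for unit vectors $e$. For $t\le T$ this gives
$$\|y_t-y_0+\eta tp\|\le2\eta L\Delta(T)\|y_0\|+\eta LTR\le\tfrac18\eta T\|p\|+\tfrac18R.$$
It follows that $R\le\frac97\eta T\|p\|$, and then that $\|y_T-y_0+\eta Tp\|\le\frac27\eta T\|p\|$. By smoothness,
$$\bar h(y_T)\le\bar h(y_0)+\langle p,y_T-y_0\rangle+\tfrac L2R^2\le\bar h(y_0)-\big(\tfrac57-\tfrac{81}{784}\big)\eta T\|p\|^2 .$$
The bracket exceeds $\frac12$ and $\bar h$ is $\mathcal G$-invariant, so (6) holds. Since $\|p\|\le L\|y_0\|$, we also have $\|u^{(t)}\|\le2\|u^{(0)}\|$ for $t\le T$.

If $\bar h$ is $\nu$-strongly convex, then $\|\nabla\bar h\|^2\ge2\nu\bar h$ and $\frac\nu2\|u\|^2\le\bar h(u)\le\frac L2\|u\|^2$. Every $T$ iterations therefore reduce $\bar h$ by a factor $e^{-2\nu T/\rho}$ or better. As $2\nu T/\rho\le\frac18$,
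$$\|u^{(k)}\|^2\le4e^{1/8}\frac L\nu e^{-2\nu k/\rho}\|u^{(0)}\|^2.$$
Finally, (2) gives $\|v^{(k)}\|\le\frac{16}{15}\|u^{(k)}\|$, and $\|B\|^2=1/d_{\min}$. This proves (7). $\square$

### B. Necessary and Sufficient Conditions for Convergence

**Theorem V.2.** *The following properties of a network are equivalent.*

*(i) It has universal state transfer.*

*(ii) For all $0<\mu\le\beta$ and all sufficiently large $\rho$, PDMM converges geometrically for every problem in $\mathcal F(\mu,\beta)$ and every $z^{(0)}$.*

*(iii) For each problem with Lipschitz gradients and a strongly convex sum, there is some $\rho>0$ such that $x^{(k)}\to x^*$ from every $z^{(0)}$.*

*Under (i), if $\Delta(T)\le T/(32\kappa)$ and $\rho d\ge16\beta T$, then*
$$\|x^{(k+1)}-x^*\|^2\le\frac{12\kappa}{\rho^2d}\,e^{-\mu k/(\rho d)}\,\|z^{(0)}-z^*\|^2.\tag{8}$$

*Proof.* Assume (i), and let $\sigma_j\in\mathcal G$ be the $j$th row of the matrix $H$ in Lemma IV.3. By (3), $(Bu)_j=(B\sigma_ju)_1$. Invariance of the Haar measure gives
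$$\bar h(u)=\sum_j\int f_j\big((B\sigma_jgu)_1\big)\,dg=N\int F\big((Bgu)_1\big)\,dg.$$
Thus $\bar h$ depends on the costs only through $F$. It remains convex after subtracting $\frac\mu2$ times the quadratic form
$$N\int\|(Bgu)_1\|^2dg=\int\|Bgu\|^2dg=\frac1d\sum_l\int\|\mathrm{Re}(g_la_l)\|^2dg\ge\frac{\|u\|^2}{2d}.$$
The last step uses $\int g_l^2\,dg=0$ for $\theta_l\notin\{0,\pi\}$. Theorem V.1 now applies with $\nu=\mu/(2d)$ and $L=\beta/d$, which yields (8) and (ii). Clearly (ii) implies (iii).

Suppose that (i) fails, so that $b_j\notin\mathcal Gb_1$ for some $j$. The coordinate $l=0$ is fixed by $\mathcal G$ and is the same for all nodes. After deleting it, the orbits $\mathcal Gb_1$ and $\mathcal Gb_j$ are disjoint compact subsets of $\mathbb C^{N-1}$. Choose a smooth compactly supported $\zeta:\mathbb C^{N-1}\to[0,1]$ that equals $0$ near the first and $1$ near the second. Put
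$$f_1(x)=\zeta(x)\|x\|^2,\qquad f_j(x)=(1-\zeta(x))\|x\|^2,\qquad f_i=0\ \text{ otherwise}.\tag{9}$$
The gradients are Lipschitz, $F=\|x\|^2/N$ and $x^*=0$.

Apply Lemma IV.4 with $S=\{1,\dots,N-1\}$ and all $s_l=0$. Each $f_i$ is nonnegative and vanishes at $\xi_i(k)$, so (4) holds. The point $\xi_i(k)$ minimises both $f_i$ and the strictly convex quadratic part of the primal update. It is therefore the unique update for every $\rho>0$. Since $\|\xi(k)\|$ is a positive constant, (iii) fails. $\square$

The failure of (9) persists on an open set of initial points, because $Q$ is an isometry and the costs vanish on neighbourhoods of the orbits.

**Remark 1.** If no Hadamard matrix of order $N$ exists, then tuning the weights to $\kappa$ does not help either. Scale each eigenvector to have largest modulus $1$, and scale $D$ to have unit trace. There is $\varepsilon>0$, depending only on $N$, such that every network has an eigenvector with an entry of modulus at most $1-\varepsilon$. Otherwise a limit would give a sign matrix $H$ and a diagonal $D$ with $H^TDH=I$, so that $HH^T=D^{-1}$ and $H$ would be Hadamard. Now use this single eigenvector in Lemma IV.4, with a radial $\zeta$ in (9) that depends only on $\varepsilon$. For $\kappa$ above a threshold depending only on $N$, all weights and step sizes then fail.

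### C. Quadratic Costs on Arbitrary Networks

For quadratic costs, Theorem V.1 gives a criterion for individual problems. By an *eigenspace* we mean a space $E\otimes\mathbb R^M$, where $E$ is an eigenspace of $D^{-1}W$. The feasible set is one of these.

**Corollary V.3.** *Let the costs be quadratic with a strongly convex sum, and let the form $\nabla^2f$ be nondegenerate on every eigenspace. If it is positive definite on all of them, PDMM converges geometrically for all large $\rho$. Otherwise, for all large $\rho$, the primal iterates are unbounded for some $z^{(0)}$.*

*Proof.* In (3), products of coordinates with different angles average to zero. Hence $\bar h$ is a direct sum of positive multiples of the restrictions of $\nabla^2f$ to the eigenspaces. It is nondegenerate, so Theorem V.1 applies, and (7) settles the definite case.

Otherwise start with $\bar h(u^{(0)})<0$. Since $\|\nabla\bar h\|^2\ge(2\nu^2/L)|\bar h|$, (6) makes $|\bar h(u^{(k)})|$ grow geometrically. Bounded primal iterates would allow only linear growth of $z^{(k)}$ in (1). $\square$

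## VI. SHARP GEOMETRIC RATES AND PARAMETER SELECTION

For a fixed network, let $\gamma(\rho)$ be the supremum of $\limsup_k\|x^{(k)}-x^*\|^{1/k}$ over $\mathcal F(\mu,\beta)$ and all $z^{(0)}$. We define the *complexity* of the network as
$$\mathcal I(\kappa)=\inf\Big\{\frac1{1-\gamma(\rho)}\ :\ \rho\text{ admissible},\ \gamma(\rho)<1\Big\},$$
with $\inf\emptyset=\infty$. By scaling, it depends on $\mu$ and $\beta$ only through $\kappa$. It measures the number of iterations per digit of accuracy under the best step size.

### A. A Lower Bound on the Step Size

Under universal state transfer, the nodes explore the same orbit. We now show that a small force can shift the frequencies onto a resonance at which their orbits separate.

**Theorem VI.1.** *Consider a network with universal state transfer and $N\ge4$, whose Hadamard matrix has binary rank $r$. There are $c,\kappa_0>0$ with the following property. If $\kappa\ge\kappa_0$ and*
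$$\beta<\rho d\le c\,\beta\kappa^{r-1},$$
*then for some problem in $\mathcal F(\mu,\beta)$ with $M=2r$, and some $z^{(0)}$, the error $\|x^{(k)}-x^*\|$ is a positive constant. Consequently $\mathcal I(\kappa)=\Omega(\kappa^r)$.*

*Proof.* Let $S$ index $r$ columns of $H$ whose binary forms are independent over $\mathbb F_2$. Note that $0\notin S$, and that $r\ge2$ because the $N$ rows are distinct. Let $K$ be a large integer, to be fixed below.

*Finding a resonance.* The $(K+1)^r$ numbers $m\cdot\theta=\sum_{l\in S}m_l\theta_l$ with $m\in\{0,\dots,K\}^S$ lie in $[0,\pi rK]$. Take the difference of the two closest, and divide the resulting vector by the greatest common divisor of its entries. This gives $m\in\mathbb Z^S$, with at least one odd entry, such that
$$|m_l|\le K,\qquad|m\cdot\theta|\le\pi rK^{1-r}.$$
Put $\chi_j=\prod_{l\in S}H_{jl}^{m_l}$. Then $\chi_1=1$, and independence of the columns implies that some $\chi_j=-1$. The mean $\bar\chi$ of the $\chi_j$ thus satisfies $|\bar\chi|\le1-2/N$.

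Set $s_l=\epsilon m_l/\|m\|^2$. The function $\epsilon\mapsto\sum_lm_l\omega_l(s_l)$ equals $m\cdot\theta$ at zero, and has derivative at most $-\frac12$ on $[-s_0,s_0]$. For large $K$ it therefore vanishes at some $\epsilon$ with
$$|\epsilon|\le2\pi rK^{1-r}.$$
Fix this $\epsilon$, and let $\xi_j(k)=(H_{jl}e^{\mathrm ik\omega_l(s_l)})_{l\in S}\in\mathbb T^S$.

*Constructing the costs.* The phase $\vartheta(x)=\sum_lm_l\arg x_l$ is well defined modulo $2\pi$ on $(\mathbb C\setminus\{0\})^S$. On $\mathbb T^S$ its gradient is $\mathrm i(m_lx_l)_l$. By the choice of $\epsilon$, we have $e^{\mathrm i\vartheta(\xi_j(k))}=\chi_j$ for every $k$. Define
$$p_j(\vartheta)=\frac{\chi_j-\bar\chi}{1-\bar\chi^2}\Big(\sin\vartheta+\frac{\bar\chi}2\sin2\vartheta\Big).$$
Then $\sum_jp_j\equiv0$, and $p_j'(\vartheta)=1$ whenever $e^{\mathrm i\vartheta}=\chi_j$. Let $\zeta$ be a fixed smooth function that equals $1$ near $\mathbb T^S$ and is supported where all $\frac12<|x_l|<2$. Put
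$$f_j(x)=\frac\mu2\|x\|^2+\zeta(x)\left[\frac{\rho d\,\epsilon}{\|m\|^2}\,p_j(\vartheta(x))-\frac{\mu\sin\big(\|m\|(\|x\|^2-r)\big)}{2\|m\|}\,p_j'(\vartheta(x))\right].$$
The brackets sum to zero over $j$, so $F=\frac\mu2\|x\|^2$ and $x^*=0$. At $x=\xi_j(k)$, the three terms have gradients $\mu x$, $\mathrm i\rho d\,(s_lx_l)_l$ and $-\mu x$ respectively. Hence (4) holds.

*Checking smoothness.* On the support of $\zeta$, the first and second derivatives of $\vartheta$ and of $\|m\|(\|x\|^2-r)$ are $O(\|m\|)$. The functions $p_j$ and their first three derivatives are $O(1)$. Thus, for a constant $c_1$ depending only on $N$,
$$\|\nabla^2f_j\|\le c_1\big(\mu K+\rho d\,K^{1-r}\big).$$
Take $K=\lfloor\kappa/(2c_1)\rfloor$. The right-hand side is at most $\beta$ whenever $\rho d\le\beta K^{r-1}/(2c_1)$, and this holds for suitable $c$ and $\kappa_0$. The problem then lies in $\mathcal F(\mu,\beta)$. As $\rho$ is admissible, stationarity determines the primal update, and Lemma IV.4 gives a PDMM trajectory with $\|x_j^{(k)}\|=\sqrt r$ for all $k\geq1$.

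It follows that $\gamma(\rho)<1$ requires $\rho d>c\beta\kappa^{r-1}$. On the other hand, take $f_j(x)=\frac\mu2x^2$ and $z^{(0)}=C\mathbf 1$. By (2), each iteration multiplies the error by $(\rho d-\mu)/(\rho d+\mu)$. Hence $1/(1-\gamma(\rho))\ge\rho d/(2\mu)\ge\frac c2\kappa^r$. $\square$

### B. Weight Selection Attaining the Bound

To match Theorem VI.1, the group $\mathcal G$ should be just large enough to contain the rows of $H$, and should be filled as evenly as possible. The absence of loops imposes the nonlinear constraint $\sum_l\cos\theta_l=0$, which we meet using Theorem III.3.

**Theorem VI.2.** *Let $H$ be a Hadamard matrix of order $N\ge8$ and binary rank $r$. There are positive weights on the complete graph, with $d=1$, that give universal state transfer with matrix $H$ and*
$$\Delta(T)=O\big(T^{1-1/(r-1)}\big).$$
*For these weights, (8) holds with a step size $\rho=O(\beta\kappa^{r-1})$, and $\mathcal I(\kappa)=O(\kappa^r)$.*

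*Proof.* Put $n=r-1$. The rows of $H$ are distinct, so $2^r\ge N$ and $n\ge2$. A rank factorisation over $\mathbb F_2$ gives
$$H_{jl}=(-1)^{X_j\cdot Y_l+\iota_j\tau_l},$$
where $X_j,Y_l\in\{0,1\}^n$ and $\iota_j,\tau_l\in\{0,1\}$, with $Y_0=0$ and $\tau_0=0$. For $l\ge1$ and positive integers $q_l$, define
$$m_l=Y_l+2(q_le_1+e_2),\qquad\lambda_l(\alpha)=(-1)^{\tau_l}\cos(2\pi m_l\cdot\alpha).$$
We first choose the $q_l$ and a badly approximable $\alpha\in\mathbb R^n$ such that
$$1+\sum_{l\ge1}\lambda_l(\alpha)=0,\qquad\Big|\lambda_l(\alpha)+\frac1{N-1}\Big|<\frac1{N-1}\quad(l\ge1).\tag{10}$$

*A hypersurface of solutions.* Fix $\alpha^0$ with an irrational first entry. As $q_l$ ranges over all large integers, $\lambda_l(\alpha^0)$ is dense in $[-1,1]$. We can thus choose $q_1,\dots,q_{N-2}$ so that the corresponding $m_l$ are pairwise nonparallel and
$$\Big|\lambda_l+\frac1{N-1}\Big|<\frac1{(N-1)^2}$$
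on an open ball $U$ around $\alpha^0$. On $U$, the function $\Lambda=1+\sum_{l=1}^{N-2}\lambda_l$ then lies strictly between $0$ and $2/(N-1)$. Every zero of $\Lambda+\lambda_{N-1}$ in $U$ therefore satisfies (10).

Now take $q_{N-1}$ large. Then $m_{N-1}$ is parallel to no earlier $m_l$, and $\lambda_{N-1}$ takes both values $\pm1$ in $U$. Hence $\Lambda+\lambda_{N-1}$ has a zero in $U$. At this zero $|\lambda_{N-1}|<\frac27$, so that
$$|\partial_1\lambda_{N-1}|\ge q_{N-1}>\sup_U|\partial_1\Lambda|.$$
By the implicit function theorem, the zero set contains an analytic graph $\mathcal M\subset U$ over a ball of $\mathbb R^{n-1}$.

Suppose that $\mathcal M$ lies in an affine hyperplane. It is then relatively open in that hyperplane, and by analyticity $1+\sum_l\lambda_l$ vanishes on all of it. The mean of $\lambda_l$ over large balls of the hyperplane tends to zero unless $m_l$ is normal to it. At most one $m_l$ is normal, and the corresponding $\lambda_l$ is then a constant greater than $-2/(N-1)$. The mean of $1+\sum_l\lambda_l$ is thus positive, which is a contradiction. Theorem III.3 now provides a badly approximable $\alpha\in\mathcal M$.

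*The weights.* Put
$$W=\tfrac1N\,H\,\mathrm{diag}\big(1,\lambda_1(\alpha),\dots,\lambda_{N-1}(\alpha)\big)\,H^T.$$
Then $W\mathbf 1=\mathbf 1$, and the diagonal of $W$ vanishes by (10). For $i\ne j$ we have $\sum_{l\ge1}H_{il}H_{jl}=-1$, so (10) also gives
$$Nw_{ij}=1+\frac1{N-1}+\sum_{l\ge1}\Big(\lambda_l(\alpha)+\frac1{N-1}\Big)H_{il}H_{jl}>0.$$

*The group.* Replacing $m_l$ by $-m_l$ where necessary preserves its parity and ensures that $e^{\mathrm i\theta_l}=(-1)^{\tau_l}e^{2\pi\mathrm im_l\cdot\alpha}$. With $m_0=0$, define the Lipschitz homomorphism
$$\Psi:(\mathbb R/\mathbb Z)^n\times\mathbb Z_2\to\mathbb T^N,\qquad\Psi(y,\iota)=\big((-1)^{\iota\tau_l}e^{2\pi\mathrm im_l\cdot y}\big)_l.$$
Then $Q^t=\Psi(t\alpha,t\bmod2)$. The vector $2\alpha$ is also badly approximable, so we may apply Theorem III.4 to the even and odd times separately. This shows that $(t\alpha,t\bmod 2)$ is equidistributed, with error $O(t^{1-1/n})$ in sums of $1$-Lipschitz functions. Hence $\mathcal G$ is the image of $\Psi$, its Haar measure is the image of the uniform measure, and $\Delta(T)=O(T^{1-1/n})$. Moreover $\Psi(X_j/2,\iota_j)$ is the $j$th row of $H$, so the network has universal state transfer.

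Finally, $\Delta(T)\le T/(32\kappa)$ holds for some $T=O(\kappa^n)$. With $\rho=16\beta T$, (8) gives $\gamma(\rho)\le e^{-\mu/(2\rho)}$. Therefore $\mathcal I(\kappa)\le1+2\rho/\mu=O(\kappa^{n+1})$. $\square$

### C. The Optimal Exponent

**Corollary VI.3.** *Let $N\ge8$.*

*(i) If no Hadamard matrix of order $N$ exists, then every network on $N$ nodes has $\mathcal I(\kappa)=\infty$ for all large $\kappa$.*

*(ii) Otherwise, let $r_N$ be the least binary rank of such a matrix. Every network on $N$ nodes has $\mathcal I(\kappa)=\Omega(\kappa^{r_N})$, and some network has $\mathcal I(\kappa)=\Theta(\kappa^{r_N})$.*

*(iii) In case (ii), $r_N=\log_2N$ if $N$ is a power of two, and $r_N=N-2$ if $N\equiv4\pmod8$.*

*Proof.* Without universal state transfer, a multiple of (9) lies in $\mathcal F(\mu,\beta)$ for all large $\kappa$, so $\mathcal I(\kappa)=\infty$. Parts (i) and (ii) then follow from Lemma IV.3 and Theorems VI.1 and VI.2.

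The ranks in (iii) are classical [19], and we recall the argument. We always have $2^r\ge N$, with equality for Sylvester's matrices. If $N\equiv4\pmod 8$, the $N-1$ nonzero binary rows have even weight $N/2$, and any two share an odd number $N/4$ of ones. Their Gram matrix over $\mathbb F_2$ is $I+\mathbf 1\mathbf 1^T$, which has rank $N-2$. The rows also lie in the $(N-2)$-dimensional space of even-weight vectors with first entry zero. $\square$

**Remark 2.** The exponent is a nonlinear effect. For quadratic costs, the partial sums of $Q^{-k}\nabla^2h\,Q^k-\nabla^2\bar h$ are finite combinations of bounded geometric sums, and have norm $O(L)$. In the proof of Theorem V.1 we may then replace $\Delta(T)$ by a constant. On every network with universal state transfer, quadratic problems thus need only $T=O(\kappa)$, and hence $O(\kappa^2)$ iterations per digit.

## VII. EXAMPLES

### A. Networks with Unit Weights

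The only network with unit weights and universal state transfer is the single edge. Indeed, by Lemma IV.3 such a graph is $d$-regular with $\pm1$ eigenvectors. Its adjacency eigenvalues are then integers in $[-d,d]$ with the parity of $d$ (compare [20]). There are $d+1$ such integers and the eigenvalues are distinct, so $d=N-1$. The complete graph has distinct eigenvalues only for $N=2$. In that case $\mathcal G=\{(1,1),(1,-1)\}$ and transfer does occur.

Very little negative curvature is needed for failure. On the complete graph with unit weights, give one node the cost $-\frac\varepsilon2x^2$ and every other node the cost $\frac12x^2$. The sum is strongly convex for $\varepsilon<N-1$. The eigenspaces are $\mathrm{span}\{\mathbf 1\}$ and $\mathbf 1^\perp$, and the only direction in $\mathbf 1^\perp$ that needs checking is $(N-1,-1,\dots,-1)$. By Corollary V.3, PDMM diverges for all large $\rho$ whenever $1/(N-1)<\varepsilon<N-1$.

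### B. Weighted Hypercubes

Sparse networks can also have universal state transfer. Give the edges in direction $s$ of the hypercube $\{0,1\}^q$ a weight $w_s>0$, where $q\ge2$ and $\sum_sw_s=1$. We claim that almost every choice works. Antipodal transfer for particular weights was obtained in [21].

The eigenvectors are the characters $(-1)^{\sum_{s\in S}j_s}$, with angles $\theta_S=\arccos(1-2\sum_{s\in S}w_s)$, and $\theta_{S^c}=\pi-\theta_S$. Regard the $\theta_S$ with $\emptyset\ne S\subseteq\{1,\dots,q-1\}$ as functions of $w_1,\dots,w_{q-1}$. Together with the constant $\pi$, they are linearly independent. To see this, take a largest $S$ appearing in a relation and apply $\prod_{s\in S}\partial_{w_s}$, which annihilates every other term but not $\theta_S$. By analyticity, their values are rationally independent for almost every $w$.

Given a node $j$, Kronecker's theorem then yields times $t\equiv\sum_sj_s\pmod2$ along which $e^{\mathrm it\theta_S}\to(-1)^{\sum_{s\in S}j_s}$ for all these $S$. The same limit holds for $S=\emptyset$, and it holds for the complements because $e^{\mathrm it\theta_{S^c}}=(-1)^te^{-\mathrm it\theta_S}$. This proves the claim, and so (8) holds on almost every such hypercube.

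## VIII. CONCLUSIONS

We have determined the networks on which PDMM can dispense with local convexity. They are those with universal state transfer, and their eigenvectors form a Hadamard matrix. For $N\ge8$, the best worst-case complexity on $N$ nodes is a power of the condition number, with exponent equal to the least binary rank of such a matrix.

The optimal weights are obtained by an existence argument, and they are held fixed as $\kappa$ grows. We have not shown that Theorem VI.1 extends to weights that vary with $\kappa$ or to dimensions $M<2r$, and the sharp exponent is not established here for $N=2$ or $N=4$.
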